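# Closest assignment constraints with a subpolynomial integrality gap on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete location problems in which every client must use a closest open plant and the assignments earn arbitrary nonnegative profits. The number of plants is either free or bounded from above. In this setting, the closest assignment constraints classified by Espejo, Marín and Rodríguez-Chía have integrality gap $\Omega(n)$, already on a tree with $n$ vertices. For every undirected planar network, with or without tied distances, we construct in polynomial time a set of constraints, with additional continuous variables, whose gap is $\exp(O(\sqrt{\log n}\,\log\log n))=n^{o(1)}$. A randomized polynomial time rounding achieves the same bound. The result is theoretical, since the polynomial has a large degree. Models that require exactly $p$ plants are not covered.

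*Keywords:* Discrete location; Integer programming; Closest assignment; Integrality gap; Planar networks

## 1. Introduction

Let $G$ be a connected undirected network with vertex set $A=\{1,\dots,n\}$ and positive edge lengths, which are rational whenever running times are discussed. Each vertex is a client and a potential plant, and $d_{ij}$ denotes the shortest path distance. Assigning client $i$ to plant $j$ earns a profit $c_{ij}\geqslant 0$, which need not be related to $d_{ij}$. With the usual variables, the problem is

$$\max\ \sum_{i\in A}\sum_{j\in A}c_{ij}x_{ij} \tag{1}$$

$$\text{s.t.}\quad \sum_{j\in A}x_{ij}=1\quad\forall i\in A, \tag{2}$$

$$0\leqslant x_{ij}\leqslant y_j\leqslant 1\quad\forall i,j\in A, \tag{3}$$

$$\sum_{j\in A}y_j\leqslant p, \tag{4}$$

$$x,y\ \text{integer}, \tag{5}$$

with the further requirement that every client is assigned to a closest open plant. In case of a tie, any closest open plant may be used. Here $p\geqslant1$ is an integer, and $p=n$ leaves the number of plants free.

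A set of *closest assignment constraints* (CAC) is a linear system, independent of $c$, which together with (2)–(5) admits exactly these solutions. We allow it to contain additional continuous variables. Its *gap* is the largest ratio, over all nonzero $c\geqslant0$, between the optimal value of the linear relaxation and the integer optimum. We work with profits because no finite ratio can be expected for costs: deciding whether cost zero is attainable includes the planar dominating set problem.

Espejo et al. (2012) asked which CAC give strong relaxations, and ordered the known ones by dominance. Dominance does not tell how far the best of them is from the integer optimum, nor whether much better ones exist.

The gap never exceeds $n$, since opening a single plant earns the largest $c_{ij}$. On general networks little more is possible. Given a graph, create a plant and a client for each of its vertices. Join each client to the plants of its neighbours, to its own plant and to the remaining plants by edges of lengths 2, 3 and 4, respectively. Pay 1 for each client that uses its own plant. The optimum is then the independence number (compare Aouad et al., 2018). By Zuckerman (2007), no efficiently constructible CAC have gap $n^{1-\varepsilon}$ on all networks unless P = NP.

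The purpose of this paper is to show that planar networks, the standard model of road networks, behave very differently.

**Theorem 1.1.** *Given a planar network $G$ as above, with ties allowed, one can construct in polynomial time a set of CAC whose gap for (1)–(5) is*
$$\exp\big(O(\sqrt{\log n}\,\log\log n)\big)$$
*for every $p$. For any $c\geqslant 0$, a randomized polynomial time algorithm finds, with probability at least $1/2$, a solution within such a factor of the value of the relaxation.*

Section 2 discusses earlier constraints and methods. In Section 3 we build separators out of plants and empty balls. Section 4, the core of the paper, shows that polynomially many separators suffice for all profits. The new constraints and the proof of Theorem 1.1 are in Section 5. Section 6 treats other distances and a limitation caused by ties, and Section 7 concludes.

## 2. Constraints and methods in the literature

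The constraints of Wagner and Falkson (1975) are

$$\sum_{a:d_{ia}>d_{ij}}x_{ia}+y_j\leqslant1\quad\forall i,j\in A. \qquad\mathcal{WF}$$

They enforce closest assignment, also in case of ties. Cánovas et al. (2007) strengthened them to

$$\sum_{a:d_{ia}>d_{ij}}x_{ia}+\sum_{a:d_{ia}\leqslant d_{ij},\,d_{ka}>d_{kj}}x_{ka}+y_j\leqslant1\quad\forall i,j,k\in A. \qquad\mathcal{CGLM}$$

Espejo et al. (2012) proved that $\mathcal{CGLM}$ dominates every family in their classification that does not use the number of plants. For $p=n$, their own family $\mathcal{EMR}$ reduces to their inequality (17), a sum of constraints $\mathcal{WF}$. The next example therefore applies to all of these families.

**Example 2.1.** Take a tree with a centre $0$ and vertices $u_t,g_t,v_t$ for $t=1,\dots,h$. The edges $0u_t$, $u_tg_t$ and $0v_t$ have lengths $10+t/h$, $2$ and $20+t/h$. There are no ties. Let $p=n=3h+1$, and pay 1 for assigning $v_t$ to $u_t$ and nothing otherwise. Only the open $u_t$ of smallest index can earn a profit, so the optimum is 1.

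Set $y_0=2/3$, $y_{u_t}=1/3$, $y_{g_t}=1$, $y_{v_t}=0$ and $x_{jj}=y_j$. Complete the assignment with
$$x_{0u_1}=1/3,\qquad x_{u_tg_t}=2/3,\qquad x_{v_t0}=2/3,\qquad x_{v_tu_t}=1/3.$$
Let $F$ and $S$ be the first and second sums in $\mathcal{CGLM}$. If $i=j$, then $F=1-y_j$ and $S=0$. For $i\neq j$ there are four cases.

- If $j=g_t$, then $F=S=0$.
- If $j=v_t$, then $F=y_j=0$ and $S\leqslant1$.
- If $j=0$, then $F,S\leqslant1/3$. Moreover $S=0$ when $i$ is some $v_t$, and $F=0$ otherwise.
- If $j=u_t$, then $F,S\leqslant 1/3$, except for $(i,k)=(g_t,u_t)$, where $F=0$ and $S=2/3$.

Thus $\mathcal{CGLM}$ holds, and its gap is at least $h/3=(n-1)/9$.

Approximation schemes for planar facility location, such as that of Cohen-Addad et al. (2019), concern costs proportional to the distances, for which CAC are unnecessary. The work closest to ours is on planar packing. Marx and Pilipczuk (2015) used separators of Voronoi diagrams in exact algorithms. Adamaszek et al. (2019) and Pilipczuk et al. (2018) combined separators with sampling to obtain quasi-polynomial approximation schemes, and Bonnet and Chang (2026) obtained such a scheme for independent sets in graphs excluding an induced minor. In polynomial time, separator methods give ratios $n^{\varepsilon}$ with a degree that depends on $\varepsilon$ (Fox and Pach, 2011). We know of no earlier subpolynomial bound for our problem with polynomial size or polynomial time.

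Section 3 adapts the Voronoi separators just cited. The shortening of boundaries in Proposition 4.1 follows Frederickson (1987). Working in phases, each with a coarse set of candidate boundaries, recalls the algorithm of Chuzhoy and Ene (2016) for rectangles. Construction 4.2 uses the classical chaining argument and a partition like that of Lovász and Szegedy (2010). The passage from a recursion to linear constraints is due to Martin et al. (1990).

The new ingredient is a dichotomy. Either a small pool of plants, chosen without knowing the solution, can imitate the solution well enough to separate it, or a sizeable part of the profit lies in a much smaller set of assignments that has a short description.

## 3. Separators made of plants and balls

Define a bipartite graph $\Gamma$ with node set $V$. Its nodes are the *plants* $j\in A$ and the *balls* $(i,\rho)$, where $i\in A$ and $\rho\in\{d_{i1},\dots,d_{in}\}$. Plant $j$ is adjacent to ball $(i,\rho)$ when $d_{ij}<\rho$. We speak of vertices of $G$ and nodes of $\Gamma$. For $Z\subseteq V$, let $N(Z)$ be the set of nodes with a neighbour in $Z$.

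A *pair* $(i,j)\in A\times A$ has two nodes: its plant $j$ and its ball $(i,d_{ij})$. A set $Z$ *destroys* the pair if one of these nodes is in $N(Z)$.

A *weighting* is a function $w\geqslant0$ on the pairs such that the nodes of the pairs of positive weight form an independent set of $\Gamma$. We write $|w|$ for its total, and say that $w$ *lies in* $K\subseteq V$ if all these nodes belong to $K$. Any nonnegative weights on the assignments of a feasible solution form a weighting.

Balls of a planar graph have VC-dimension at most 4 (Chepoi et al., 2007). This extends from unit lengths to positive lengths by a small perturbation to rational lengths, followed by subdivision. The dual set system has VC-dimension at most 31 (Assouad, 1983). We use three standard facts; logarithms are binary unless otherwise indicated.

- **(F1)** For any distribution $\mu$ on the plants and any integer $s\geqslant2$, some nonempty set of at most $s$ plants from the support of $\mu$ meets every ball neighbourhood $N(b)$ with $\mu(N(b))>c'\log s/s$, where $c'$ is an absolute constant (Haussler and Welzl, 1987).
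- **(F2)** If a family of subsets of $P$ has VC-dimension at most 31, and its members pairwise differ in more than $\gamma|P|$ elements, then it has $O(\gamma^{-31})$ members (Haussler, 1995).
- **(F3)** A family of VC-dimension at most 31 has at most $(m+1)^{31}$ traces on any $m$ elements (Sauer, 1972).

Fix a plane triangulation $\hat G$ on $A$ that contains $G$. The added edges play no role in the distances. For a nonempty set $R$ of plants, the *owner* of a vertex $v$ is its closest plant in $R$, with ties broken by smallest index. The vertices with a given owner form its *district*.

Every vertex on a shortest path from $v$ to its owner has the same owner. Each district is therefore spanned by a shortest path tree, which we fix. The tree path from $v$ to its owner is the *spoke* of $v$. Note that a district can only grow when other plants are removed from $R$.

The first proposition is a variant of the bound on branching points in Marx and Pilipczuk (2015).

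**Proposition 3.1.** *For any $Q\subseteq A$ one can compute in polynomial time a set $L(Q)$ of $O(|Q|^3)$ edges of $\hat G$ such that, for every $R\subseteq Q$, any two districts of $R$ that are adjacent in $\hat G$ are joined by an edge of $L(Q)$.*

**Proof.** For each two-element subset of $Q$, include one edge between its two districts. For each three-element subset, include the edges of all faces that meet all three of its districts. There are at most two such faces, since otherwise placing a vertex in each of them would produce a planar graph with a $K_{3,3}$ minor.

Let $s,s'\in R$ have adjacent districts. The two districts of $\{s,s'\}$ are connected and partition $A$, so the edges between them form a cycle of the dual graph. Call such an edge *good* if it joins the districts of $s$ and $s'$ in $R$. At least one edge is good. If all are, the edge chosen for $\{s,s'\}$ is good.

Otherwise a good edge and a bad edge lie on a common face. The vertex of this face opposite the good edge has a third owner $s''\in R$. The face then meets all three districts of $\{s,s',s''\}$, so the good edge belongs to $L(Q)$. □

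**Proposition 3.2.** *Let $\emptyset\neq R\subseteq Q$, and give the vertices nonnegative weights of total 1. There are $O(\sqrt{|R|})$ vertices, all but at most nine of them ends of edges of $L(Q)$, such that deleting their spokes leaves components of $\hat G$ of weight at most $2/3$.*

**Proof.** Run a breadth-first search on the adjacency graph of the districts, and give each vertex the level of its district. Fix a vertex $o$ of level 0. Form a spanning tree $T$ from the district trees by joining each district of positive level to the previous level with an edge of $L(Q)$.

Let $q=\lceil\sqrt{|R|}\rceil$. Choose $a\in\{1,\dots,q\}$ such that the levels $a,a+q,a+2q,\dots$ contain at most $q$ districts in total, and call these levels *thin*. In each thin level, extend the district trees by edges of $L(Q)$ to a maximal spanning forest of the subgraph of $\hat G$ induced by the level. Call the fundamental cycles of this forest *rings*.

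A path in a district tree is covered by the spokes of its ends. Hence a ring is covered by the spokes of at most $2q$ vertices, all but two of them ends of edges of $L(Q)$. The *interior* of a ring is the side not containing $o$. All vertices of lower level are exterior.

We claim that a vertex $u$ above a thin level $\ell$ is interior to some ring of level $\ell$. Let $H$ be the component of $u$ after deleting level $\ell$. Add modulo 2 the boundaries of all faces with a vertex in $H$. Edges with an end in $H$ cancel, so the sum is an even subgraph within level $\ell$. All faces at $u$ were used, and no face at $o$. A generic curve from $u$ to $o$ therefore crosses the sum an odd number of times. The sum is also a sum of rings, and one of these is crossed an odd number of times. This proves the claim.

By the fundamental cycle argument of Lipton and Tarjan (1979, proof of Lemma 2), there are vertices $u,v$ such that deleting their $T$-paths to $o$ leaves components of weight at most $2/3$.

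Let $\ell$ be the highest level containing a ring $C_0$ whose interior has weight more than $2/3$. If there is none, put $\ell=a-q$ and $C_0=\emptyset$. If $u$ is above level $\ell+q$, take a ring $C_u$ of that level with $u$ in its interior, and otherwise put $C_u=\emptyset$. Define $C_v$ likewise.

Delete these three rings and the portions of the two $T$-paths in levels $\ell,\dots,\ell+q$. The rest of the two paths lies outside $C_0$ or inside $C_u$ or $C_v$. Each of these regions has weight at most $2/3$, and so does any component that avoids both paths. The deleted set is covered by the spokes of $O(q)$ vertices. Only $u,v,o$ and two vertices per ring may fail to be ends of edges of $L(Q)$. □

Let $B(Q)$ be the set of the $O(|Q|^4)$ balls $(v,d_{vs})$ such that $s\in Q$ and $v$ is an end of an edge of $L(Q)$.

**Proposition 3.3.** *There is an absolute constant $c_0$ such that, for any $\emptyset\ne R\subseteq Q$ and $T\subseteq V$, some set $Z$ of at most $c_0\sqrt{|R|}$ nodes has these properties:*

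1. *its plants belong to $R$, and its balls have no neighbour in $R$;*
2. *all but at most $c_0$ of its balls belong to $B(Q)$;*
3. *each component of $\Gamma-N(Z)$ contains at most $\max\{1,|T|/10\}$ nodes of $T$.*

**Proof.** Locate plant $j$ at vertex $j$ and ball $(i,\rho)$ at vertex $i$. Weigh each vertex by the number of nodes of $T$ located there. Apply Proposition 3.2 to the weight of each current component that is heavier than $|T|/10$, and repeat. There are fewer than ten such components at a time, and six rounds suffice. For each selected vertex $v$, with owner $s$, put $s$ and $(v,d_{vs})$ in $Z$. The size bound and properties 1 and 2 follow.

Suppose that $j$ and $(i,\rho)$ are adjacent and both lie outside $N(Z)$. Assume that a shortest path from $i$ to $j$ meets a selected spoke, from $v$ to $s$, at a vertex $u$. Since $(i,\rho)\notin N(s)$,
$$d_{iu}+d_{uj}=d_{ij}<\rho\leqslant d_{is}\leqslant d_{iu}+d_{us}.$$
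Thus $d_{uj}<d_{us}$, and $d_{vj}\leqslant d_{vu}+d_{uj}<d_{vs}$. This puts $j$ in $N(Z)$, a contradiction.

Consequently, adjacent nodes of $\Gamma-N(Z)$ are located in the same component left by the spokes, and nodes located on a selected spoke are isolated. Property 3 follows. □

The next proposition allows us to forget part of an old separator when a new one is added.

**Proposition 3.4.** *Let $Y\cup Z$ be independent in $\Gamma$. Let $K$ be a union of components of $\Gamma-N(Y)$, and $U$ a union of components of $\Gamma-N(Z)$. Then $K\cap U$ is a union of components of $\Gamma-N(Y')$, where $Y'=Z\cup(Y\cap U)$.*

**Proof.** The set $K\cap U$ avoids $N(Y')$. Let $z\notin N(Z)$ be a neighbour of $K\cap U$, so that $z\in U$. If $z\notin K$, then $z$ is adjacent to some $z'\in Y$. By independence $z'\notin N(Z)$, and hence $z'\in U$. Thus $z\in N(Y')$. □

## 4. A polynomial family of separators

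Put
$$D=\lceil\sqrt{\log n}\rceil,\qquad \xi=\frac1{4D^4}.$$
Fix a sufficiently large absolute constant $C\geqslant10$ with $3c_0\sqrt{1+C}\leqslant C/2$. We assume that $n$ exceeds a suitable absolute constant. For smaller $n$, constraints $\mathcal{WF}$ already have bounded gap.

We will need separators with about $D$ nodes, but there are $n^{\Theta(D)}$ node sets of that size. Our first tool replaces a long separator by one of constant size, at a price.

**Proposition 4.1.** *Let $Y$ be an independent set of at most $m$ nodes, $m\geqslant1$, and let $K$ be a union of components of $\Gamma-N(Y)$. Let $w\neq0$ be a weighting that lies in $K$. Then there are an independent set $Y'$ with $|Y'|\leqslant C$ and a union $K'\subseteq K$ of components of $\Gamma-N(Y')$ such that the pairs with both nodes in $K'$ have weight at least $m^{-7}|w|$.*

**Proof.** It suffices to show that, when $|Y|=m>C$, we can halve $|Y|$ and retain a fraction $2^{-7}$ of the weight. At most $\log m$ such steps are needed.

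Apply (F1), with $s=m$, to the distribution of the plant of a pair drawn according to $w$. Let $R$ consist of the resulting set and the plants of $Y$. No plant of $R$ is adjacent to a ball of $Y$ or to the ball of a pair of positive weight.

Take $Z$ from Proposition 3.3 with $Q=R$ and $T=Y$. Then $Y\cup Z$ is independent and, as $C$ is large, $|Z|\leqslant c_0\sqrt{2m}\leqslant m/10$. Only the balls of $Z$ destroy weight, and together they destroy at most a fraction $c_0\sqrt{2m}\cdot c'\log m/m\leqslant1/2$.

Each component of $\Gamma-N(Z)$ contains at most $m/10$ nodes of $Y$. Gather the components greedily into eleven groups, possibly empty, with at most $m/5$ nodes of $Y$ each. Some union $U$ of two groups contains both nodes of pairs of total weight at least $|w|/110$. Proposition 3.4 describes $K\cap U$ by an independent set of at most $m/10+2m/5=m/2$ nodes. □

Our second tool produces a small pool of plants from which long separators can be built.

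**Construction 4.2.** Let $P$ be a nonempty set of pairs. For a node $z$, let $P_z$ be the set of pairs of $P$ destroyed by $\{z\}$.

*Approximations.* For $t=1,\dots,D$, choose greedily a maximal set of plants whose sets $P_z$ pairwise differ in more than $2^{-3tD}|P|$ elements. Do the same for the balls, and let $M_t$ be the union of the two sets. By (F2), $|M_t|=2^{O(tD)}$. For each node $z$, fix a node $z_t\in M_t$ of the same kind with
$$|P_z\,\triangle\,P_{z_t}|\leqslant2^{-3tD}|P|. \tag{6}$$
Since $2^{3D^2}>n^2$, we have $P_{z_D}=P_z$.

*Classes.* Put two pairs of $P$ in the same class if their plants $j,j'$ satisfy $j_1=j'_1$ and have the same neighbours in $M_1$. By (F3), there are $2^{O(D)}$ classes.

*Pool.* From each class choose a multiset of $O(\xi^{-2}\log n)$ pairs, called its *sample*, such that for every ball $b$ the proportions of $P_b$ in the class and in the sample differ by at most $\xi$. Such a sample exists by Hoeffding's inequality and a union bound over the balls. It can be found in polynomial time by conditional expectations. The *pool* $Q(P)$ is the set of plants of all sampled pairs, so $|Q(P)|=2^{O(D)}$.

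*Refinements.* Let $t<D$, $z\in M_t$ and $z'\in M_{t+1}$ be such that $\Delta=P_z\triangle P_{z'}$ satisfies $0<|\Delta|\leqslant2^{1-3tD}|P|$. Let $\Delta^+$ be the union of $\Delta$ with all classes in which $\Delta$ has proportion more than $\xi$. We call $\Delta^+$ a *refinement of $P$ of order $t$*. For large $n$,
$$|\Delta^+|\leqslant(1+1/\xi)|\Delta|\leqslant2^{-tD}|P|. \tag{7}$$
There are at most $2^{c_1tD}$ refinements of order $t$, for an absolute constant $c_1$.

**Proposition 4.3.** *Let $w$ be a weighting supported on $P$, with $|w|=1$, that gives weight at most $\xi$ to every refinement of $P$. Then there is a distribution $\mu$ on $Q(P)$ such that*
$$|\mu(N(b))-w(P_b)|\leqslant D^{-3}\quad\text{for every ball } b, \tag{8}$$
$$w(P_j)\leqslant D^{-3}\quad\text{for every plant } j \text{ in the support of }\mu. \tag{9}$$

**Proof.** Let $\bar w$ spread the weight of each class uniformly over the class. If $\Delta$ defines a refinement, then
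$$w(\Delta)\leqslant\xi,\qquad \bar w(\Delta)\leqslant w(\Delta^+)+\xi\leqslant2\xi.$$
For any node $z$, the set $P_z\triangle P_{z_1}$ is covered by the sets $P_{z_t}\triangle P_{z_{t+1}}$ with $t<D$. By (6), each of these is empty or defines a refinement. Therefore
$$w(P_z\triangle P_{z_1})\leqslant D\xi,\qquad \bar w(P_z\triangle P_{z_1})\leqslant2D\xi. \tag{10}$$

To draw from $\mu$, choose a class according to $w$, then a uniform pair of its sample, and take the plant of that pair.

For a ball $b$ we have $|\mu(N(b))-\bar w(P_b)|\leqslant\xi$. The set $P_{b_1}$ is a union of classes, so $w$ and $\bar w$ give it the same weight. By (10), the left hand side of (8) is at most $\xi+3D\xi\leqslant D^{-3}$.

If $j$ is in the support of $\mu$, then $j_1=j'_1$ for the plant $j'$ of some pair of positive weight. Since $w$ is a weighting, $w(P_{j'})=0$. Applying (10) to $j$ and $j'$ gives $w(P_j)\leqslant2D\xi$, which proves (9). □

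A *focus* is a set obtained from $A\times A$ by zero or more successive refinements. An independent set $Z\subseteq V$ is *short for the focus $P$* if $|Z|\leqslant CD$ and there is a set $Q_0$ of at most $C$ plants such that, with $Q=Q(P)\cup Q_0$,

- all plants of $Z$ belong to $Q$, and
- all but at most $C$ balls of $Z$ belong to $B(Q)$.

In particular, an independent set of at most $C$ nodes is short for every focus. Let $\mathcal Z$ be the family of all sets that are short for some focus.

**Proposition 4.4.** *The family $\mathcal Z$ has polynomial size and can be listed in polynomial time.*

**Proof.** We show by induction on $|P|$ that at most $|P|^{c_1+2}$ sets, including $P$, arise from $P$ by successive refinements. A singleton has no refinement. For $|P|\geqslant2$, by (7), the number is at most
$$1+\sum_{t\geqslant1}2^{c_1tD}\big(2^{-tD}|P|\big)^{c_1+2}\leqslant1+\tfrac13|P|^{c_1+2}\leqslant|P|^{c_1+2}.$$
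So there are polynomially many foci.

Given a focus, there are $n^{O(1)}$ choices for $Q_0$ and the exceptional balls. The other nodes, at most $CD$ of them, come from a set of size $2^{O(D)}$. This leaves $2^{O(D^2)}=n^{O(1)}$ choices. Each step is constructive. □

**Proposition 4.5.** *There is $\delta=O(\log D/D)$ with the following property. Let $Y$ be short for $P$, and let $K$ be a union of components of $\Gamma-N(Y)$. Let $w$ lie in $K$ and satisfy the hypotheses of Proposition 4.3. Then some $Z\in\mathcal Z$ destroys weight at most $\delta$, and every component of $\Gamma[K\setminus N(Z)]$*

- *has at most $\max\{1,|K|/10\}$ nodes, and*
- *is a component of $\Gamma-N(Y')$ for some $Y'$ that is short for $P$.*

**Proof.** Let $Q$ witness that $Y$ is short, and take $\mu$ from Proposition 4.3. Each ball $b\in Y$ has $w(P_b)=0$. By (8), $\mu(N(Y))\leqslant CD^{-2}<1$.

Apply (F1), with $s=D^2$, to $\mu$ conditioned on avoiding $N(Y)$. Let $R$ consist of the resulting set and the plants of $Y$. Then $R\subseteq Q$, $|R|\leqslant(1+C)D^2$, and no ball of $Y$ has a neighbour in $R$.

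Apply Proposition 3.3 three times, taking as $T$ the set $K$, the set $Y$, and the set of balls of $Y$ outside $B(Q)$. Let $Z$ be the union of the three results. Then $Y\cup Z$ is independent. By the choice of $C$, the set $Z$ has at most $CD/2$ nodes and at most $C/2$ balls outside $B(Q)$. Hence $Z$ is short for $P$.

A plant of $Z$ destroys no weight if it belongs to $Y$, and at most $D^{-3}$ otherwise, by (9). A ball $b\in Z$ has no neighbour in $R$, so (8) gives
$$w(P_b)\leqslant \frac{c'\log (D^2)}{D^2}+\frac{C}{D^2}+\frac1{D^3}.$$
In total, $Z$ destroys weight $O(\log D/D)$.

Finally, let $U$ be a component of $\Gamma-N(Z)$. Then $|K\cap U|\leqslant\max\{1,|K|/10\}$. The set $Y'=Z\cup(Y\cap U)$ has at most $CD/2+CD/10$ nodes, and at most $C/2+C/10$ balls outside $B(Q)$. Its plants belong to $Q$, so it is short for $P$. Proposition 3.4 completes the proof. □

## 5. The new set of constraints

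A *cell* is either $V$ or a component of $\Gamma-N(Z)$ for some $Z\in\mathcal Z$. For a cell $K$ and $Z\in\mathcal Z$, call the components of $\Gamma[K\setminus N(Z)]$ the *parts* of $(K,Z)$. Number them with $\lambda=\lceil\log|V|\rceil$ binary digits. Each $Z\in\mathcal Z$ gives two kinds of *moves* at $K$.

- The *split* by $Z$ has as *children* those parts that are cells different from $K$.
- A *stop* is given by a digit position and a digit value. Its node set consists of the plants in the parts with that value and the balls in the parts with the opposite value. This set is independent. The stop *certifies* every pair with both nodes in it.

A pair whose nodes lie in two different parts is certified by at least one of these $2\lambda$ stops.

A *plan* for $K$ is empty, or a stop at $K$, or a split at $K$ together with a plan for each child. Different stops of a plan have disjoint node sets with no edges between them. The union of these node sets is therefore independent.

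**Proposition 5.1.** *There is a number $\alpha=D^{O(D)}$, depending only on $n$, such that for every weighting $w$ some plan for $V$ certifies pairs of total weight at least $|w|/\alpha$.*

**Proof.** Put $\kappa=\xi(CD)^{-7}/2$. We may assume that $\kappa\leqslant\delta\leqslant1/4$. Define
$$g(K,P)=\frac{\kappa}{2\lambda}\,(1-2\delta)^{\log_{10}|K|}\,\kappa^{(\log|P|)/D}.$$
We prove the following statement by induction on $|K|+|P|$.

*Let $Y$ be short for a focus $P$, and let the cell $K$ be a union of components of $\Gamma-N(Y)$. If a weighting $w$ is supported on $P$ and lies in $K$, then some plan for $K$ certifies weight at least $g(K,P)|w|$.*

We may assume that $|w|=1$. Suppose first that, for some $Z\in\mathcal Z$, the pairs with nodes in two different parts of $(K,Z)$ have weight at least $\kappa$. Then a stop certifies weight at least $\kappa/(2\lambda)\geqslant g(K,P)$. From now on we assume that no such $Z$ exists, and distinguish two cases.

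1. *Some refinement $P'$ of $P$ has weight more than $\xi$.* Apply Proposition 4.1 to the restriction of $w$ to $P'$, with $m=CD$. We obtain $Y'$, which is short for $P'$, and a set $K'\subseteq K$ containing both nodes of pairs of $P'$ of weight at least $2\kappa$. The components of $\Gamma-N(Y')$ in $K'$ are cells, and they are parts of $(K,Y')$. By our assumption, weight at least $\kappa$ lies within single ones of these components.

   By (7), each such component $K''$ satisfies $g(K'',P')\geqslant g(K,P)/\kappa$. Apply the induction hypothesis to each, with focus $P'$, and combine the plans through the split by $Y'$. If $K''=K$, use its plan directly.

2. *Every refinement of $P$ has weight at most $\xi$.* Take $Z$ from Proposition 4.5. Weight at least $1-\delta-\kappa\geqslant1-2\delta$ lies within single parts of $(K,Z)$. A part $K''$ that contains a pair has at least two nodes, so $|K''|\leqslant|K|/10$ and $g(K'',P)\geqslant g(K,P)/(1-2\delta)$. By Proposition 4.5, the induction hypothesis applies to $K''$ with focus $P$. Combine the plans through the split by $Z$.

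This proves the statement. Now take $K=V$, $Y=\emptyset$ and $P=A\times A$. Since $\log n\leqslant D^2$, $\delta=O(\log D/D)$ and $\log(1/\kappa)=O(\log D)$, we obtain $\log(1/g(V,A\times A))=O(D\log D)$. □

Fix $\alpha=D^{c_2D}$, where $c_2$ is an absolute integer constant large enough for Proposition 5.1.

Introduce a variable $f_a\geqslant0$ for each move $a$. For each stop $a$, introduce a variable $y^a_j\geqslant0$ for each plant in its node set, and a variable $x^a_{ij}\geqslant0$ for each pair that it certifies. All other $y^a_j$ and $x^a_{ij}$ are zero. The new set of constraints, named $\mathcal{SEP}$, consists of $\mathcal{WF}$ and

$$\sum_{a\text{ at }V}f_a\leqslant1,\qquad \sum_{a\text{ at }K}f_a\leqslant\sum_{a:\,K\text{ is a child of }a}f_a\quad\text{for every cell }K\neq V, \tag{11}$$

$$x^a_{ij}\leqslant y^a_j\leqslant f_a,\qquad\sum_{k\in A}x^a_{ik}\leqslant f_a\quad\text{for every stop }a\text{ and all }i,j\in A, \tag{12}$$

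$$x_{ij}\leqslant\alpha\sum_ax^a_{ij},\qquad\sum_ay^a_j\leqslant y_j\quad\forall i,j\in A. \tag{13}$$

By Proposition 4.4, this system can be written down in polynomial time. It depends neither on $c$ nor on $p$.

**Proposition 5.2.** *Constraints $\mathcal{SEP}$ are closest assignment constraints.*

**Proof.** Constraints $\mathcal{WF}$ exclude every integer point that violates closest assignment.

Conversely, let $(x,y)$ be a feasible solution. Proposition 5.1 applies to all nonnegative weights on its $n$ assigned pairs. By the minimax theorem, some distribution on the plans for $V$ certifies each of these pairs with probability at least $1/\alpha$.

Let $f_a$ be the probability that move $a$ is used. For the variables that were introduced, set $x^a_{ij}=f_ax_{ij}$ and $y^a_j=f_ay_j$. Constraints (11), (12) and the first part of (13) follow. The second part of (13) holds because a plant belongs to at most one stop of any plan. □

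**Proof of Theorem 1.1.** Take an optimal solution of the linear relaxation with $\mathcal{SEP}$, of value $\mathrm{LP}$. Let $\mathrm{OPT}$ be the integer optimum.

Draw a plan from the top down, starting at $V$. On reaching a cell, choose move $a$ with probability $f_a$ divided by the right hand side of the cell's constraint (11). With the remaining probability, choose the empty plan. A cell is reached at most once, and induction on decreasing cell size shows that move $a$ is used with probability $f_a$.

In each stop $a$ that is used, open each plant $j$ independently with probability $y^a_j/f_a$. Let $S$ be the set of opened plants. By (13) and (4), $\mathbb E|S|\leqslant p$. If $j$ is opened in $a$, mark each pair $(i,j)$ independently with probability $x^a_{ij}/(2y^a_j)$.

The node sets of the stops have an independent union, which has two consequences. First, the plant of a marked pair $(i,j)$ is a closest plant of $S$ to $i$. Second, all certified pairs of a client $i$ have the same ball, because $d_{ij}<d_{ij'}$ would make $j$ adjacent to $(i,d_{ij'})$. They therefore belong to the same stop.

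Let $\Pi$ be the total profit of the marked pairs that are the only marked pair of their client. Given that stop $a$ is used, the pairs of client $i$ in it are marked independently with probabilities $x^a_{ij}/(2f_a)$. By (12), these sum to at most $1/2$. Hence
$$\mathbb E\,\Pi\geqslant\frac14\sum_a\sum_{i,j}c_{ij}x^a_{ij}\geqslant\frac{\mathrm{LP}}{4\alpha}. \tag{14}$$

If $|S|>p$, keep only the $p$ plants that contribute most to $\Pi$. They remain closest for their clients. If $S$ is empty, open any plant with $y_j>0$. Assign all other clients to closest open plants. The result is feasible, and its profit $\Pi'$ satisfies
$$\Pi\leqslant(1+|S|/p)\,\Pi'\leqslant(1+|S|/p)\,\mathrm{OPT}. \tag{15}$$
Taking expectations in (15) and using (14) gives $\mathrm{LP}\leqslant8\alpha\,\mathrm{OPT}$. Since $\alpha=\exp(O(\sqrt{\log n}\log\log n))$, this is the bound on the gap.

By (15), the outcomes with $\Pi'<\mathrm{LP}/(16\alpha)$ contribute at most $\mathrm{LP}/(8\alpha)$ to $\mathbb E\,\Pi$. Also, $\Pi\leqslant(n+1)\mathrm{LP}$ always holds. Thus $\Pi'\geqslant\mathrm{LP}/(16\alpha)$ with probability at least $1/(8\alpha(n+1))$. Keeping the best of polynomially many trials proves the algorithmic statement. □

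## 6. Other distances and the effect of ties

The rounding opens only plants with $y_j>0$. Theorem 1.1 therefore remains valid when some vertices are forbidden as plants, provided that at least one is allowed. This gives the following extension.

**Corollary 6.1.** *CAC of polynomial size with gap $\exp(O(\sqrt{\log n}\log\log n))$ exist for (1)–(5) when each client $i$ chooses an open plant $j$ minimizing $d_{ij}+\pi_j$. Here the $\pi_j\geqslant0$ are fixed mill prices, and $d$ is given either by a planar network or by any norm on $n$ distinct points of the plane.*

**Proof.** For a norm, draw all segments between the points, place vertices at their crossings, and measure the edges with the norm. This is a planar network with $O(n^4)$ vertices and, by the triangle inequality, the same distances between the original points.

For the prices, replace plant $j$ by a new leaf attached to $j$ with length $1+\pi_j$. Allow only these leaves as plants, and give all added clients zero profit. □

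Ties cost nothing in Theorem 1.1. They do, however, rule out gaps close to 1, even on trees and with quasi-polynomial size.

**Proposition 6.2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $h$, the following holds on some tree with unit lengths and $O(h^2)$ vertices. For $p=n$, every formulation with gap below $2-\varepsilon$ has at least $2^{h^\gamma}$ inequalities.*

**Proof.** Join a centre to vertices $u_1,\dots,u_h$. For each ordered pair $s\ne t$, attach a leaf $v_{st}$ to $u_s$. Given a graph on $\{1,\dots,h\}$, pay 1 for assigning $v_{st}$ to $u_t$ whenever $st$ is an edge.

This assignment requires $u_s$ closed and $u_t$ open. Hence the profit of any solution is at most the size of the cut defined by the open vertices $u_t$. Every cut is attained by opening exactly the vertices $u_t$ of one side, or the centre if that side is empty.

A formulation for this tree thus yields a linear relaxation of Max-Cut, independent of the graph, with no larger gap. Kothari et al. (2017) proved that any such relaxation with gap below $2-\varepsilon$ has size at least $2^{h^\gamma}$. □

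## 7. Conclusions

With nonnegative profits and a free number of plants, the strongest CAC classified by Espejo et al. (2012) have a gap of linear order, the worst possible. On general networks this is essentially unavoidable for efficiently constructible formulations, unless P = NP. On planar networks it is not: constraints $\mathcal{SEP}$ have polynomial size and gap $n^{o(1)}$, for any upper bound on the number of plants and regardless of ties.

The constants are far too large for computation, and two questions remain open. The first is whether polynomial size permits a constant gap on planar networks; Proposition 6.2 only excludes gaps below 2. The second is whether Theorem 1.1 holds with equality in (4). Our rounding discards plants, and reopening them may draw clients away from their profitable assignments.
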